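\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Sharp anticoncentration for three and four summands]{Sharp Anticoncentration of Sums of Three and Four\\ Identically Distributed Variables in $\mathbb{Z}_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p\geq 5$ be a prime, let $1/p<\lambda<1$, and let $Y$ be the sum of $\ell\in\{3,4\}$ independent identically distributed variables in $\Zp$ whose atoms are at most $\lambda$. We prove that the largest possible value of $\PP[Y=x]$ is attained by a distribution that lives on an arithmetic progression and gives mass $\lambda$ to each of its inner terms. If $p>2/\lambda$, no other distribution attains it.

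We compute this value in closed form, for $\ell=3$ when $p>2/\lambda$ and for $\ell=4$ when $p\geq 2\lfloor 1/\lambda\rfloor+3$. In particular, for $\ell=3$, $\lambda\leq 9/10$ and $p>2/\lambda$,
\[
\max_{x\in\Zp}\PP[Y=x]\leq \frac{33}{40}\,\lambda ,
\]
and the constant is optimal. This is the sharp form of a theorem of Costa.
\end{abstract}
\maketitle

\section{Introduction}

How likely can a sum of independent random variables be to hit a given point? Littlewood and Offord \cite{LO} and Erd\H{o}s \cite{E} studied this question for variables taking two values. Leader and Radcliffe \cite{LR}, among others, replaced that assumption by an upper bound on the concentration of each summand. Versions of the problem in finite groups have recently been central to the work on Graham's rearrangement conjecture (see \cite{PS,NTV}).

Here we follow the setting of Costa \cite{C}. Given a prime $p$ and $1/p<\lambda<1$, put
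$$Q_\ell(\lambda,p)=\max \PP[Y_1+\dots+Y_\ell=x],$$
the maximum being over all $x\in\Zp$ and all i.i.d.\ variables $Y_i$ in $\Zp$ with atoms at most $\lambda$. Costa proved that $Q_3(\lambda,p)\leq C_{3,\lambda}\lambda$ for some $C_{3,\lambda}<1$ whenever $p>2/\lambda$. For $\lambda\leq 9/10$ he obtained an absolute constant, which lies about $10^{-12}$ below $1$.

Several other results bear on $Q_\ell$. Lev \cite{L} showed that, among sets of given sizes in $\Zp$, intervals maximize the number of solutions of a linear equation. By convexity, this determines $Q_\ell$ when $1/\lambda$ is an integer. The rearrangement inequalities of Madiman, Wang and Woo \cite{MWW} extend Lev's upper bound to every $\lambda$, and already give a much better constant than \cite{C}. Over the integers, for summands that need not be identically distributed, Ju\v{s}kevi\v{c}ius and Kurauskas \cite{JK} found the optimal bound for even $\ell$, and Kurauskas \cite{K} found an asymptotically optimal one in general. Finally, \cite[Lemma 2.1]{NTV} gives $Q_\ell\leq 1/p+20\lambda/\sqrt{(1-\lambda)\ell}$.

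When $1/\lambda$ is not an integer, these results do not determine $Q_3$ or $Q_4$. The difficulty is that $\PP[Y_1+\dots+Y_\ell=x]$ is not a convex function of the common distribution, so its maximum need not be at an extreme point. Our purpose is to find both quantities exactly. Write
$$s=1/\lambda=k+\theta,\qquad k=\lfloor s\rfloor,$$
and let $\delta$ be the distance from $s$ to the nearest even integer. For $p\geq5$ and $p>2/\lambda$ we prove that
\begin{equation}\label{Q3}
Q_3(\lambda,p)=
\begin{cases}
\frac34\lambda+\lambda^3\left(\max\left\{\frac38(2\delta-1)_+^2,\ \frac12(3\delta^2-1)\right\}-\frac34\delta^2\right)&\text{if }\lambda\leq \frac23,\\[4pt]
\max\left\{\frac49,\ \lambda^3+\frac32\lambda(1-\lambda)^2\right\}&\text{if }\lambda\geq\frac23,
\end{cases}
\end{equation}
where $y_+=\max\{y,0\}$. This gives the best value of $C_{3,\lambda}$ for each $\lambda$. For four summands and $p\geq 2k+3$ we prove that
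\begin{equation}\label{Q4}
Q_4(\lambda,p)=\lambda^4\left(E-\min\{\Gamma_1,\Gamma_2,\Gamma_3\}\right),
\end{equation}
where, with $\epsilon=1-\theta$,
\begin{gather*}
E=\tfrac13(2k^3+k)+2k(k-1)\theta+4k\theta^2+\theta^4,\\
\Gamma_1=k\theta^2+\tfrac58\theta^4,\qquad
\Gamma_2=k(1-2\theta)^2+\theta^4,\qquad
\Gamma_3=k\epsilon^2-\epsilon^3+\tfrac58\epsilon^4 .
\end{gather*}
Both formulas come from a description of the extremal distributions (Theorem \ref{structure}). We do not treat $\ell\geq5$.

Section 2 recalls Pollard's theorem with its equality cases, and derives two estimates for sets that are not parallel progressions. Section 3 contains the main argument. At a maximizer, one summand can be replaced by a mixture of two uniform distributions without changing the probability. If the two underlying sets were not parallel progressions, Section 2 would force this probability below that of an explicit example. Mixtures of this kind appear in \cite{MWW} and in the work of Ju\v{s}kevi\v{c}ius \cite{J}. For $\ell=4$ we also split the sum into two halves, as in \cite{JK}.

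\section{Known inequalities and their equality cases}

From now on $p\geq5$ is a prime, unless stated otherwise. Two subsets of $\Zp$ are \emph{parallel}, written $A\parallel B$, if they are arithmetic progressions with a common difference. An \emph{interval} is a progression of difference $1$. For an interval $I$ and $1\leq d\leq p/2$ we have
\begin{equation}\label{shift}
|I\setminus(I+d)|=\min\{d,|I|,p-|I|\}.
\end{equation}
Hence a progression whose size lies between $2$ and $p-2$ determines its difference up to sign.

For $A,B\subseteq\Zp$ let $r=\one_A*\one_B$ and $D_t(A,B)=\sum_y(r(y)-t)_+$. Since $\sum_y\min\{r(y),t\}=|A||B|-D_t(A,B)$, the results we need can be stated as follows.

\begin{thm}\label{pollard}
Let $|A|=a$, $|B|=b$, and let $t$ be an integer with $1\leq t\leq\min\{a,b\}$ and $a+b-t\leq p$. Then (Pollard \cite{P})
$$D_t(A,B)\leq(a-t)(b-t),$$
with equality for parallel sets. Suppose that equality holds and that $t<\min\{a,b\}$.
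\begin{itemize}
\item[(a)] (Vosper \cite{V}) If $t=1$ and $a+b\leq p-1$, then $A\parallel B$.
\item[(b)] (Nazarewicz, O'Brien, O'Neill and Staples \cite{NOOS}) If $t\geq2$ and $a+b-t\leq p-1$, then either $A\parallel B$, or $a=b=t+1$ and $B=g-A$ for some $g\in\Zp$.
\end{itemize}
\end{thm}

The basic upper bounds in the next two lemmas are cases of Lev's theorem \cite{L}. What we need is the loss for sets that are not parallel. Theorem \ref{pollard} was used in a similar way in \cite{SS,CPS}.

\begin{lem}\label{triples}
Let $k\geq2$, and let $A,B,C\subseteq\Zp$ have sizes $a,b,c\in\{k,k+1\}$ with $a+b+c\leq 2p+1$. Then, for every $x$,
$$(\one_A*\one_B*\one_C)(x)\leq N(a,b,c):=ab-\left\lfloor (a+b-c)^2/4\right\rfloor .$$
If $a+b+c\leq2p-1$ and $A\nparallel B$, the left-hand side is at most $N(a,b,c)-1$.
\end{lem}
\begin{proof}
Take $t=\lceil (a+b-c)/2\rceil$. Then $1\leq t\leq\min\{a,b\}$ and $a+b-t=\lfloor(a+b+c)/2\rfloor\leq p$, so
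\begin{equation}\label{chain}
\sum_{y\in x-C}r(y)\leq tc+D_t(A,B)\leq tc+(a-t)(b-t)=N(a,b,c).
\end{equation}
Assume that equality holds and that $a+b+c\leq 2p-1$. We must show that $A\parallel B$.

CASE 1: one of $A,B$ has two elements, say $A=\{y,y+d\}$. Then $b,c\in\{2,3\}$ and $N(2,b,c)=c+b-1$. The left-hand side of \eqref{chain} is at most $c+|B\cap(B+d)|$. Hence $|B\cap(B+d)|\geq b-1$, and $B$ is a progression of difference $d$.

CASE 2: $a,b\geq3$. Here $|a-b|\leq c-2$, so $t<\min\{a,b\}$. If $t=1$, then $(a,b,c)=(3,3,4)$ and $p\geq7$, and Theorem \ref{pollard}(a) applies. If $t\geq2$, part (b) leaves only the possibility that $B=g-A$ and $t=a-1$. Equality in \eqref{chain} requires $r\geq t$ on $x-C$. So some $y\neq g$ has $|A\cap(A+y-g)|=r(y)\geq a-1$. Thus $A$ is a progression, and $A\parallel B$.
\end{proof}

\begin{lem}\label{energy}
Let $k\geq2$ and $p\geq2k+1$, and let $A,B\subseteq \Zp$ have sizes $a,b\in\{k,k+1\}$. Then $\|\one_A*\one_B\|_2^2$ is at most its value for two intervals of the same sizes. If $A\nparallel B$, it is smaller by at least $2(k-1)$.
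\end{lem}
\begin{proof}
Replacing $B$ by its complement replaces $r$ by $a-r$. This preserves parallelism, and changes $\|r\|_2^2$ by a quantity depending only on $a,b,p$. The same holds for $A$. So when $p=2k+1$ we may assume $a=b=k$, and in all cases we may assume $a+b\leq p-1$. The first claim now follows from
$$\|r\|_2^2=ab+2\sum_{t=1}^{\min\{a,b\}-1}D_t(A,B).$$

Let $A\nparallel B$. If $B$ is not of the form $g-A$, each $D_t$ in this sum falls short of Pollard's bound, and there are at least $k-1$ terms. If $B=g-A$, then $a\geq3$ and the terms with $t\leq a-2$ fall short. In this case $r$ is symmetric about $g$ and $r(g)=a$, so $D_t\equiv a-t\equiv(a-t)^2\pmod 2$. The sum of the $D_t$ therefore falls short by at least $2(a-2)\geq a-1\geq k-1$.
\end{proof}

\section{Sharp anticoncentration for $\ell=3$ and $\ell=4$}

It is convenient to divide the common distribution by $\lambda$. We call $f:\Zp\to[0,1]$ \emph{admissible} if $\sum_y f(y)=s$. Then $s^\ell Q_\ell(\lambda,p)$ is the maximum of $f^{*\ell}(x)$ over all $x$ and all admissible $f$. A function attaining it, or the corresponding distribution, is a \emph{maximizer}.

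\begin{defn}
A function $f:\Zp\to[0,1]$ is a \emph{fractional progression} if there are distinct points $y,y+d,\dots,y+(j+1)d$, with $j\geq0$, such that $f$ vanishes outside them and equals $1$ at the $j$ inner ones.
\end{defn}

Note that $1-f$ is then a fractional progression too. Maximizers and fractional progressions are both preserved by invertible affine maps of $\Zp$.

We begin by evaluating the examples, working over the integers. For $k\geq2$, every admissible fractional progression is an affine image of
\begin{equation}\label{model}
f=(1-a-b)\one_I+a\one_{I^-}+b\one_{I^+},\qquad a,b\geq0,\quad a+b=\big|s-|I|\big| .
\end{equation}
Here $I$ is an interval of size $k$ or $k+1$, and $I^{\pm}$ are the intervals of the other size whose centres differ from that of $I$ by $\pm\frac12$. We put the origin at the centre of $I$, so coordinates may be half-integers.

\begin{lem}\label{values}
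Let $k\geq2$, let $f$ be as in \eqref{model}, and put $F=\frac34(s^2-\delta^2)$. Over the integers,
\begin{align}
f^{*3}(\tfrac12)&=F+3a(2b-1) &&(|I|\text{ even},\ a+b=\delta),\label{v1}\\
f^{*3}(0)&=F+3\delta-2+6ab &&(|I|\text{ odd},\ a+b=1-\delta),\label{v2}\\
f^{*3}(1)&=F-6a(1-b) &&(|I|\text{ odd},\ a+b=1-\delta),\label{v3}
\end{align}
except that $3a^2(1-b)$ must be added to \eqref{v3} when $|I|=k+1=3$. Moreover,
\begin{align}
f^{*4}(0)&=E-4k\theta^2-\theta^4+12kab+6a^2b^2 &&(|I|=k),\label{w1}\\
f^{*4}(1)&=E-\Gamma_2+4a\big(3(k-1)b+3b^2-2k+1\big) &&(|I|=k),\label{w2}\\
f^{*4}(0)&=E-4k\epsilon^2+4\epsilon^3-\epsilon^4+12(k-\epsilon)ab+6a^2b^2 &&(|I|=k+1),\label{w3}\\
f^{*4}(1)&=E-\Gamma_2+4a\big(k(1-3\theta)-3a(k-1+b)\big) &&(|I|=k+1).\label{w4}
\end{align}
\end{lem}
\begin{proof}
Write $f=\one_I+e$. If $|I|=k$, then $e$ has masses $a$ at $-\frac{k+1}2$ and $b$ at $\frac{k+1}2$. If $|I|=k+1$, it has masses $-b$ at $-\frac k2$ and $-a$ at $\frac k2$. Put $n=|I|$ and $c_j=\one_I^{*j}$. For $y\in j\frac{n-1}{2}+\mathbb Z$ we have
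$$c_2(y)=(n-|y|)_+,\qquad
c_3(y)=\begin{cases}\frac{3n^2+1}{4}-y^2&\text{if }|y|\leq\frac{n+1}2,\\[2pt]
\frac12\left(\frac{3n}2-|y|\right)^2-\frac18&\text{if }\frac{n+1}2\leq|y|\leq\frac{3n+1}2,\end{cases}$$
and $c_4(0)=\frac13(2n^3+n)$, $c_4(1)=c_4(0)-n$. The formulas follow by substituting these values in $f^{*\ell}=\sum_j\binom{\ell}{j}c_{\ell-j}*e^{*j}$.
\end{proof}

If $p\geq k+2$, these functions remain admissible modulo $p$, and the reduction can only increase the values above. Taking $a=0$ in \eqref{v1} and \eqref{w2}, and $a=b$ in \eqref{v2}, \eqref{w1} and \eqref{w3}, we get
\begin{equation}\label{lower}
s^3Q_3\geq F+\tfrac12(3\delta^2-1)_+,\qquad s^4Q_4\geq E-\min\{\Gamma_1,\Gamma_2,\Gamma_3\}.
\end{equation}

\subsection{The case $\lambda\leq1/2$}
Let $k\geq2$, and let $f$ be a maximizer, with maximum at $x$. Put
$$P=\{y:f(y)=1\},\qquad Z=\{y:0<f(y)<1\}.$$
A \emph{layer} is a set $A$ of size $\lfloor s\rfloor$ or $\lceil s\rceil$ with $P\subseteq A\subseteq P\cup Z$. The admissible functions $h$ with $\one_P\leq h\leq\one_{P\cup Z}$ form a polytope containing $f$. Its \emph{vertices} are the functions
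$$V=(1-\theta)\one_{A_0}+\theta\one_{A_1},$$
where $A_0\subseteq A_1$ are layers of sizes $\lfloor s\rfloor$ and $\lceil s\rceil$.

Mass can be moved in both directions between two points of $Z$. So the partial derivative $\ell f^{*(\ell-1)}(x-y)$ of $f^{*\ell}(x)$ with respect to $f(y)$ is the same for all $y\in Z$. Since $V-f$ is supported on $Z$ and has sum zero,
\begin{equation}\label{replace}
f^{*\ell}(x)=\big(V*f^{*(\ell-1)}\big)(x)\qquad\text{for every vertex }V.
\end{equation}

Fix a random vertex $V'=(1-\theta)\one_{B_0}+\theta\one_{B_1}$ with $\EE V'=f$. Given $V'$, let $B$ equal $B_1$ with probability $\theta$ and $B_0$ otherwise, so that $\EE\one_B=f$. The \emph{defect} of a vertex $V$ is
$$\Delta(V)=(1-\theta)\,\PP[A_0\nparallel B]+\theta\,\PP[A_1\nparallel B].$$

\begin{lem}\label{criterion}
Suppose that $k\geq 2$, $\lceil s\rceil\leq p-2$ and $\Delta(V)\leq\frac9{10}\min\{\theta,1-\theta\}$ for every vertex $V$. Then $f$ is a fractional progression.
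\end{lem}
\begin{proof}
We first show that all layers are progressions with a common difference. By \eqref{shift}, the difference of a layer, if it has one, is unique up to sign. If $\theta=0$, every layer is almost surely parallel to $B$, and the claim follows. If $\theta>0$, every vertex satisfies $\PP[A_0\nparallel B]+\PP[A_1\nparallel B]<1$. So some value of $B$ is parallel to both sets, and $A_0\parallel A_1$. Two layers of size $k$ that differ by one exchange lie in a common layer of size $k+1$. Hence any two layers are joined by a chain of inclusions, and the claim follows again.

After a dilation, all layers are intervals. By \eqref{shift}, two layers of the same size that differ by one exchange are translates of each other by $\pm1$.

If $Z=\emptyset$, then $f$ is the indicator of an interval. Otherwise $|P|<s<|P|+|Z|$. If $|Z|=1$, then $P$ and $P\cup Z$ are intervals. If $Z=\{z,z'\}$, then $P\cup\{z\}$ and $P\cup\{z'\}$ are consecutive intervals. In each of these cases $f$ is a fractional progression.

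Finally let $|Z|\geq3$. Some $j\in\{\lfloor s\rfloor,\lceil s\rceil\}$ satisfies $|P|<j<|P|+|Z|$. So there are three layers of size $j$, any two of which differ by one exchange. Their initial points differ pairwise by $\pm1$, which is impossible for $p\geq5$.
\end{proof}

\begin{prop}\label{three}
Let $s\geq2$ and $T=\frac34(s^2-\delta^2)+\delta^3$. If $3\lceil s\rceil\leq2p+1$, then $s^3Q_3\leq T$. If $3\lceil s\rceil\leq2p-1$, every maximizer for $\ell=3$ is a fractional progression.
\end{prop}
\begin{proof}
Fix a vertex $V$. Let $A$ equal $A_1$ with probability $\theta$ and $A_0$ otherwise, let $C$ be a copy of $B$, and take $A,B,C$ independent. By \eqref{replace},
$$s^3Q_3=\EE\,(\one_A*\one_B*\one_C)(x).$$
The sizes $a,b,c$ of these sets are independent. Each has mean $s$ and variance $\delta(1-\delta)$, and is odd with probability $\delta$. Since
$$4N(a,b,c)=2(ab+bc+ca)-a^2-b^2-c^2+\one[a+b+c\text{ is odd}],$$
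we have
$$4\,\EE N(a,b,c)=3s^2-3\delta(1-\delta)+3\delta(1-\delta)^2+\delta^3=4T .$$
Lemma \ref{triples} gives the first claim. When $3\lceil s\rceil\leq 2p-1$, it gives $s^3Q_3\leq T-\Delta(V)$. Comparing with \eqref{lower},
$$\Delta(V)\leq\min\left\{\delta^3,\ (1-\delta)^2\left(\delta+\tfrac12\right)\right\}\leq\tfrac12\min\{\delta,1-\delta\}.$$
For the last step, use the first entry if $\delta\leq\frac12$ and the second otherwise. As $\{\delta,1-\delta\}=\{\theta,1-\theta\}$ and $(2p-1)/3\leq p-2$, Lemma \ref{criterion} applies.
\end{proof}

\begin{prop}\label{four}
Let $s\geq2$ and $p\geq2k+1$. Then $s^4Q_4\leq E$, and every maximizer for $\ell=4$ is a fractional progression.
\end{prop}
\begin{proof}
Put $\rho_h(d)=\sum_yh(y)h(y+d)$, so that $\|h*h'\|_2^2=\sum_d\rho_h(d)\rho_{h'}(d)$. For a vertex $V$ we have $\rho_V(0)=k+\theta^2$ and
$$\rho_V(d)=(1-\theta)\rho_{\one_{A_0}}(d)+\theta\rho_{\one_{A_1}}(d)\qquad(d\neq0).$$
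Therefore, with $\pi_0=1-\theta$ and $\pi_1=\theta$,
$$\|V*V'\|_2^2=\sum_{i,j\in\{0,1\}}\pi_i\pi_j\|\one_{A_i}*\one_{B_j}\|_2^2+\kappa,$$
where $\kappa$ depends only on $s$. The same identity holds with both functions replaced by $U=\one_{\{1,\dots,k\}}+\theta\one_{\{k+1\}}$. In that case all the sets are intervals, and
$$\|U*U\|_2^2=(k+\theta^2)^2+2\sum_{j=0}^{k-1}(j+\theta)^2=E .$$
By convexity and Lemma \ref{energy},
$$\|V*f\|_2^2\leq\EE\|V*V'\|_2^2\leq E-2(k-1)\Delta(V).$$
Convexity then also gives $\|f*f\|_2^2\leq E$. Now \eqref{replace} yields
$$s^4Q_4=\big((V*f)*(f*f)\big)(x)\leq\tfrac12\|V*f\|_2^2+\tfrac12\|f*f\|_2^2\leq E-(k-1)\Delta(V).$$
This proves the first claim and, by \eqref{lower}, shows that $(k-1)\Delta(V)\leq\min_i\Gamma_i$. We have
$$\Gamma_1\leq\left(\tfrac{2k}5+\tfrac1{25}\right)\theta\ \text{ if }\theta\leq\tfrac25,\qquad
\Gamma_2\leq\tfrac k{25}+\tfrac{81}{625}\ \text{ if }\tfrac25\leq\theta\leq\tfrac35,\qquad
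\Gamma_3\leq\tfrac{2k}5\,\epsilon\ \text{ if }\theta\geq\tfrac35 .$$
For $k\geq2$, each bound is at most $\frac9{10}(k-1)\min\{\theta,1-\theta\}$ in its range. As $k+1\leq(p+1)/2\leq p-2$, Lemma \ref{criterion} applies.
\end{proof}

\subsection{The case $\lambda>1/2$}
Now a layer may be a single point, which determines no difference. We argue directly instead.

\begin{prop}\label{large}
Let $1/2<\lambda<1$ and $\ell\in\{3,4\}$. A maximizing distribution either has two atoms, or has masses $\frac{1-\lambda}2,\lambda,\frac{1-\lambda}2$ on a three-term progression. Formulas \eqref{Q3} and \eqref{Q4} hold.
\end{prop}
\begin{proof}
Let $\mu$ be a distribution with largest atom $m<1$. If $m\leq1/2$, Propositions \ref{three} and \ref{four} with $s=2$ give $\mu^{*\ell}(x)\leq3/8$. For $\ell=3$ this is not optimal, because masses $m',1-m'$ give $3m'^2(1-m')>3/8$ for $m'$ slightly above $1/2$. For $\ell=4$, equality forces $\mu$, up to an affine map, to be a mixture of the uniform distributions on $\{-1,0\}$ and $\{0,1\}$. The sequence $1,4,6,4,1$ has a single peak, so the mixture must be trivial.

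Assume from now on that $m>1/2$. After a translation, $\mu=m(\one_{\{0\}}+u\nu)$, where $u=(1-m)/m\in(0,1)$ and $\nu$ is a distribution on $\Zp\setminus\{0\}$. Let $X_1,\dots,X_\ell$ be independent with distribution $\nu$, and let $\mathcal F$ be the family of sets $S\subseteq\{1,\dots,\ell\}$ with $\sum_{i\in S}X_i=x$. Then
$$\mu^{*\ell}(x)=m^\ell\,\EE W,\qquad W=\sum_{S\in\mathcal F}u^{|S|}.$$
Lemma \ref{triples} gives $|\mathcal F|\leq3$ for $\ell=3$, and hence $|\mathcal F|\leq6$ for $\ell=4$.

CASE 1: $x\neq0$, so that $\emptyset\notin\mathcal F$. For $\ell=3$ we get $W\leq3u$, with equality only if every $X_i$ equals $x$. Thus
\begin{equation}\label{b3}
\mu^{*3}(x)\leq3m^2(1-m),
\end{equation}
with equality exactly when $\mu$ is supported on $\{0,x\}$.

Let $\ell=4$. If every $X_i$ equals $x$, then $W=4u$. Otherwise $\mathcal F$ contains $n\leq3$ singletons and at most $\binom{4-n}2$ pairs, since a pair in $\mathcal F$ cannot contain a singleton of $\mathcal F$. For $n=3,2,1,0$ this bounds $W$ by
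$$3u+3u^3,\qquad 2u+u^2+3u^3,\qquad u+3u^2+2u^3,\qquad 6u^2,$$
respectively. Each is at most $3u+3u^3=\frac38\big((1+u)^4-(1-u)^4\big)<\frac38m^{-4}$. Hence
\begin{equation}\label{b4}
\mu^{*4}(x)\leq\max\left\{4m^3(1-m),\tfrac38\right\},
\end{equation}
and the inequality is strict unless $\mu$ has two atoms. Both values on the right are attained by two-point distributions with atoms at most $m$. So in this case a maximizer has two atoms.

CASE 2: $x=0$. Put $\alpha=\nu^{*2}(0)$, $\beta=\nu^{*3}(0)$, $\gamma=\nu^{*4}(0)$ and $\xi=\frac12-\alpha$. If three nonzero residues sum to zero, no two of them are opposite, and they are not all equal. So
$$\#\{i<j\leq3:X_i=\pm X_j\}+2\cdot\one[X_1+X_2+X_3=0]\leq3 .$$
Taking expectations gives $3\alpha+3\|\nu\|_2^2+2\beta\leq3$. Also $\alpha\leq\|\nu\|_2^2$, with equality only for symmetric $\nu$. It follows that
\begin{equation}\label{beta}
0\leq\beta\leq3\xi .
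\end{equation}
If $\xi=0$, then $\nu$ is symmetric and $\|\nu\|_2^2=1/2$, so $\nu$ is uniform on a set $\{d,-d\}$.

For $\ell=3$, \eqref{beta} gives $\EE W=1+3u^2\alpha+u^3\beta\leq1+\frac32u^2$, with equality exactly when $\xi=0$.

For $\ell=4$ we need the further bounds
\begin{equation}\label{gamma}
\beta\leq\tfrac49,\qquad\gamma\leq\tfrac{27}{64},\qquad\gamma\leq\tfrac38+3\xi .
\end{equation}
Let $w=\nu(y)$ be the largest atom of $\nu$. If $w\leq1/2$, then $\beta,\gamma\leq 3/8$, and if $w=1$, then $\beta=\gamma=0$. Otherwise, translating $y$ to $0$ moves the targets to $-3y$ and $-4y$, which are nonzero. So \eqref{b3} and \eqref{b4} apply with $w$ in place of $m$. They give the first two bounds, and $\gamma\leq3/8$ when $w\leq3/5$. If $w>3/5$, then
$$\alpha\leq2w\nu(-y)+(1-w-\nu(-y))^2\leq2w(1-w)<\tfrac{12}{25},$$
so $\frac38+3\xi>\frac{27}{64}$. This proves \eqref{gamma}.

Now $\EE W=1+6u^2\alpha+4u^3\beta+u^4\gamma$. If $u\leq2/5$, then \eqref{beta} and \eqref{gamma} give
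$$\EE W\leq1+3u^2+\tfrac38u^4-\xi u^2(6-12u-3u^2)\leq1+3u^2+\tfrac38u^4,$$
with equality exactly when $\xi=0$. If $u>2/5$, we use instead
$$\EE W\leq1+3u^2+\tfrac49u^2(4u-2)_++\tfrac{27}{64}u^4 .$$
On $[\frac25,\frac12]$ the right-hand side is convex, and it is smaller than $4u$ at both endpoints, hence throughout. On $[\frac12,1]$ it is smaller than $\frac38(1+u)^4$ by at least $\frac32u-\frac58-\frac13u^3>0$. So for $u>2/5$ a two-point distribution with atoms at most $m$ does strictly better than $\mu$.

A maximizer in CASE 2 therefore has masses $\frac{1-m}2,m,\frac{1-m}2$ on a progression. Its value is
$$S_3(m)=m^3+\tfrac32m(1-m)^2\qquad\text{or}\qquad S_4(m)=m^4+3m^2(1-m)^2+\tfrac38(1-m)^4 .$$
Both functions are strictly increasing on $[\frac12,1]$, so $m=\lambda$.

It remains to collect the values. We have $Q_3=\max\{3m^2(1-m),S_3(\lambda)\}$ with $m=\min\{\lambda,\frac23\}$. For $\lambda\leq\frac23$ the first entry is the larger, and it equals $\frac34\lambda^3(s^2-\delta^2)$ with $\delta=2-s\leq\frac12$. This gives \eqref{Q3}. The function $4m^3(1-m)$ increases up to $m=\frac34$, where it takes its maximum $\frac{27}{64}<S_4(\frac34)$. Hence $Q_4=\max\{S_4(\lambda),4\lambda^3(1-\lambda),\frac38\}$. For $k=1$ these three numbers are $\lambda^4(E-\Gamma_i)$, $i=1,2,3$.
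\end{proof}

\subsection{The extremal distributions and the optimal constants}

\begin{thm}\label{structure}
Let $p\geq5$ be a prime, $1/p<\lambda<1$ and $\ell\in\{3,4\}$. Then $Q_\ell(\lambda,p)$ is attained by a distribution $\lambda f$, where $f$ is a fractional progression. If $p>2/\lambda$, or if $\ell=4$, every maximizer has this form.
\end{thm}
\begin{proof}
If $s\leq p/2$, then $p\geq2k+1$ and $3\lceil s\rceil\leq\frac32(p+1)\leq2p-1$. So Propositions \ref{three}, \ref{four} and \ref{large} give the result.

For $s>p/2$ we pass to complements, as in \cite{CPS}. Put $h=1-f$ and $\sigma=p-s$. The nontrivial Fourier coefficients of $f$ and $h$ are opposite, so
$$f^{*\ell}(x)-s^\ell/p=(-1)^\ell\big(h^{*\ell}(x)-\sigma^\ell/p\big).$$
For $\ell=4$, it follows that $f$ is a maximizer exactly when $h$ is one for the mass $\sigma<p/2$. If $\sigma>1$, then $h$ is a fractional progression by the first paragraph. If $\sigma\leq1$, the bound $h^{*4}(x)\leq\sigma^3\max h$ shows that $h$ is supported on one point. Either way, $f$ is a fractional progression.

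For $\ell=3$, Proposition \ref{three} lets us assume $3\lceil s\rceil\geq2p$. If $3\lceil\sigma\rceil\leq p+1$, take for $h$ a fractional progression supported on $\lceil\sigma\rceil$ points. Then $h^{*3}$ vanishes somewhere, so $1-h$ is a maximizer. Otherwise $3k\leq2p-2$, which forces $\theta>0$ and $3k=2p-2$. In particular $k$ is even and $\delta=\theta$. Take $|I|=k$, $a=0$ and $b=\delta$ in \eqref{model}. As $\frac12+p=\frac32(k+1)$, reduction modulo $p$ adds $\delta^3$ to \eqref{v1}. So this function attains the upper bound $T$ of Proposition \ref{three}.
\end{proof}

\begin{thm}\label{formulas}
Let $p\geq5$ be a prime and $0<\lambda<1$. If $p>2/\lambda$, then $Q_3(\lambda,p)$ is given by \eqref{Q3}. If $p\geq2\lfloor1/\lambda\rfloor+3$, then $Q_4(\lambda,p)$ is given by \eqref{Q4}.
\end{thm}
\begin{proof}
By Proposition \ref{large} we may assume $k\geq2$. By Theorem \ref{structure} we must maximize $f^{*\ell}(z)$, computed modulo $p$, over the functions \eqref{model}. After a reflection, $0\leq z\leq p/2$.

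We first reduce to $z<\ell/2$. A convolution of intervals is a non-increasing function of the circular distance from its centre. This is clear for two intervals, and follows in general by decomposing into level sets. Suppose that $z\geq\ell/2$, and choose $z_0\in\{\frac\ell2,\frac{\ell+1}2\}$ with $z-z_0\in\mathbb Z$. Expand $f^{*\ell}$ using \eqref{model}. A term with $j$ factors $\one_{I^\pm}$ has its centre at distance at least $z_0-j/2$ from $z$. So the value does not decrease if we replace $(a,b,z)$ by $(0,a+b,z_0)$. The new function has the form \eqref{model} with $I^+$ in the role of $I$. In those coordinates the target is $z_0-\ell/2\in\{0,\frac12\}$.

Only the targets listed in Lemma \ref{values} remain.

CASE 1: $\ell=3$. Over the integers, $f^{*3}(y)$ vanishes for $|y|>\frac32(k+1)$, and for $|y|>\frac32k$ if $|I|=k+1$. Since $p\geq2k+1$, reduction modulo $p$ changes \eqref{v1}--\eqref{v3} in only two situations, both with $|I|=k$. It adds $a^3$ to \eqref{v1} when $(k,p)=(2,5)$, and to \eqref{v3} when $(k,p)=(3,7)$.

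The value \eqref{v3} is at most $F$, even with its extra term $a^3$ or $3a^2(1-b)$, because $a\leq1-b$. The maximum of \eqref{v2} is $F+\frac12(3\delta^2-1)$, at $a=b$. The value \eqref{v1} equals $F+3a(2\delta-1)-6a^2$. Its maximum is $F+\frac38(2\delta-1)_+^2$, at $a=\frac14(2\delta-1)_+$. When $(k,p)=(2,5)$ we have $\delta<\frac12$, so adding $a^3$ does not change this maximum. Multiplying by $\lambda^3$ gives \eqref{Q3}.

CASE 2: $\ell=4$. Since $p\geq2k+3$, the only effect of the reduction is to add $a^4$ to \eqref{w2} when $p=2k+3$. The maxima of \eqref{w1} and \eqref{w3} are $E-\Gamma_1$ and $E-\Gamma_3$, at $a=b$. Put
$$\eta=3(k-1)\theta+3\theta^2-2k+1,\qquad\eta'=k(1-3\theta).$$
As $k\geq2$, we have $\eta\leq3(k-1)\theta$ and $\eta'\leq3(k-1)\epsilon$. Expanding shows that
$$\Gamma_2-\Gamma_3=\theta\eta+\tfrac38\epsilon^4,\qquad\Gamma_2-\Gamma_1=\epsilon\eta'+\tfrac38\theta^4 .$$
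In \eqref{w2} we have $a+b=\theta$, so $12a(\theta^2-b^2)\geq a^4$. Hence \eqref{w2}, including the possible term $a^4$, exceeds $E-\Gamma_2$ by at most
$$4a\big(\eta-3(k-1)a\big)\leq\frac{\eta_+^2}{3(k-1)}\leq\theta\eta_+\leq(\Gamma_2-\Gamma_3)_+ .$$
In the same way, \eqref{w4} exceeds $E-\Gamma_2$ by at most $4a(\eta'-3(k-1)a)\leq\epsilon\eta'_+\leq(\Gamma_2-\Gamma_1)_+$. Together with \eqref{lower}, this gives \eqref{Q4}.
\end{proof}

\begin{cor}\label{constant}
Let $\lambda\leq9/10$, and let $p\geq5$ be a prime with $p>2/\lambda$. Then $Q_3(\lambda,p)\leq\frac{33}{40}\lambda$, with equality for $\lambda=9/10$.
\end{cor}
\begin{proof}
For $\lambda\leq\frac12$, Proposition \ref{three} gives $Q_3/\lambda\leq\frac34+\frac14\lambda^2\leq\frac{13}{16}$. For $\frac12\leq\lambda\leq\frac23$, formula \eqref{Q3} gives $Q_3/\lambda\leq\frac34$. For $\frac23\leq\lambda\leq\frac9{10}$ we have $\frac4{9\lambda}\leq\frac23$, while $\lambda^2+\frac32(1-\lambda)^2$ increases to $\frac{33}{40}$.
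\end{proof}

\begin{rem}
The hypothesis $p>2/\lambda$ also allows $p=3$ when $\lambda>2/3$, and this case is elementary. For $x\neq0$, the classical inequality $a^2b+b^2c+c^2a\leq\frac4{27}(a+b+c)^3$ gives $\mu^{*3}(x)\leq\frac49$. If $\mu$ has masses $m\geq a\geq b$, then $\mu^{*3}(0)=m^3+(1-m)^3+3ab(3m-1)$, which is largest for $a=b$ and $m=\lambda$. Hence
$$Q_3(\lambda,3)=\max\left\{\tfrac49,\ S_3(\lambda)+\tfrac14(1-\lambda)^3\right\}.$$
Including $p=3$ in Corollary \ref{constant} raises the optimal constant to $\frac{33}{40}+\frac1{3600}$.
\end{rem}

\subsection{Concluding remarks}
For three summands, the bound that follows from \cite{MWW} is $\lambda^3T$, with $T$ as in Proposition \ref{three}. For four integer-valued summands that need not be identically distributed, the optimal bound of \cite{JK} is $\lambda^4E$. The values \eqref{Q3} and \eqref{Q4} agree with these when $1/\lambda$ is an integer, and are strictly smaller otherwise. They do not depend on $p$. Reducing modulo a large prime shows that they are also the optimal bounds for finitely supported i.i.d.\ variables in $\mathbb Z$.

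Theorem \ref{structure} fails for $\ell=2$. Indeed, for $\lambda=\frac25$ we have $\mu^{*2}(x)\leq\|\mu\|_2^2\leq\frac9{25}$. Equality requires $\mu$ to be symmetric with masses $\frac25,\frac15,\frac25$ on a progression, in this order, and for $p\geq5$ this is not a fractional progression.

Identity \eqref{replace} and Lemma \ref{criterion} hold for every $\ell$. To apply them one needs an upper bound that exceeds an explicit example by less than the cost of one defective layer. The bounds used here become less accurate as $\ell$ grows, and we have established this only for $\ell=3$ and $\ell=4$.

\begin{thebibliography}{99}
\bibitem{CPS} O. Chervak, O. Pikhurko and K. Staden, \emph{Minimum number of additive tuples in groups of prime order}, arXiv:1710.01936.
\bibitem{C} S. Costa, \emph{Anticoncentration of random sums in $\mathbb Z_p$}, arXiv:2602.16595.
\bibitem{E} P. Erd\H{o}s, \emph{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. 51 (1945), 898--902.
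\bibitem{J} T. Ju\v{s}kevi\v{c}ius, \emph{The sharp form of the Kolmogorov--Rogozin inequality and a conjecture of Leader--Radcliffe}, arXiv:2201.09861.
\bibitem{JK} T. Ju\v{s}kevi\v{c}ius and V. Kurauskas, \emph{On Littlewood--Offord theory for arbitrary distributions}, arXiv:1912.08770.
\bibitem{K} V. Kurauskas, \emph{An asymptotically optimal bound for the concentration function of a sum of independent integer random variables}, arXiv:2603.11043.
\bibitem{LR} I. Leader and A. J. Radcliffe, \emph{Littlewood--Offord inequalities for random variables}, SIAM J. Discrete Math. 7 (1994), 90--101.
\bibitem{L} V. F. Lev, \emph{Linear equations over $\mathbb F_p$ and moments of exponential sums}, Duke Math. J. 107 (2001), 239--263.
\bibitem{LO} J. E. Littlewood and A. C. Offord, \emph{On the number of real roots of a random algebraic equation III}, Mat. Sbornik 12 (1943), 277--286.
\bibitem{MWW} M. Madiman, L. Wang and J. O. Woo, \emph{Entropy inequalities for sums in prime cyclic groups}, arXiv:1710.00812.
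\bibitem{NOOS} E. Nazarewicz, M. O'Brien, M. O'Neill and C. Staples, \emph{Equality in Pollard's theorem on set addition of congruence classes}, Acta Arith. 127 (2007), 1--15.
\bibitem{NTV} H. H. Nguyen, T. Tran and V. H. Vu, \emph{Anti-concentration and Graham's rearrangement problem in finite abelian groups}, arXiv:2610.40712.
\bibitem{PS} H. T. Pham and L. Sauermann, \emph{On Graham's rearrangement conjecture}, arXiv:2602.15797.
\bibitem{P} J. M. Pollard, \emph{A generalisation of the theorem of Cauchy and Davenport}, J. London Math. Soc. (2) 8 (1974), 460--462.
\bibitem{SS} W. Samotij and B. Sudakov, \emph{The number of additive triples in subsets of abelian groups}, Math. Proc. Cambridge Philos. Soc. 160 (2016), 495--512.
\bibitem{V} A. G. Vosper, \emph{The critical pairs of subsets of a group of prime order}, J. London Math. Soc. 31 (1956), 200--205.
\end{thebibliography}

\end{document}
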